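\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs}
\usepackage[T1]{fontenc}
\usepackage[noend,algoruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\h}{\mathcal{H}}
\newcommand{\dd}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\TT}{\mathbb{T}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\er}{er_{\mathcal{D}}}
\DeclareMathOperator{\VC}{VC}

\title{Optimal Weak-to-Strong Learning and Log-Free Margin Bounds\\ from a Majority of Three}
\author{Claude}
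\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
H\o gsgaard, Larsen and Mathiasen showed that the majority of five AdaBoost classifiers, trained on disjoint data, has optimal expected error. Five was later reduced to three, again in expectation. We prove a high probability margin bound for the majority of three that needs no weak learning assumption. It holds for every data distribution and every training procedure, has leading constant one on the training margin error, and has no logarithmic factor besides $\ln(1/\delta)$. No such bound holds for a single voting classifier. As a consequence, three runs of AdaBoost attain the optimal weak-to-strong sample complexity at every confidence level, with $O(\gamma^{-2}\ln(1/\eps))$ weak learner calls and with the $\gamma/4$-VC dimension of the base class in place of its worst case value $d/\gamma^2$. No fixed rule for combining two runs has this guarantee.
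\end{abstract}

\section{Introduction}
A Boosting algorithm builds an accurate classifier out of many crude ones. The best known example is AdaBoost~\cite{FS97}. It repeatedly reweights the training set, asks a base learner for a hypothesis from a class $\h\subseteq\{-1,1\}^{\cX}$, and predicts with the sign of a convex combination $f$ of the answers. We write $\Delta(\h)$ for the set of all such combinations, and $\er(g)=\p_{(x,y)\sim\dd}[g(x)\ne y]$ for the error of a classifier $g$. Throughout, $d\ge1$ is the VC-dimension of $\h$. When $\h$ is used for Boosting we assume that it is closed under negation, which changes $d$ by at most a constant factor.

\paragraph{Weak-to-Strong Learning.}
A \emph{$\gamma$-weak learner} for $\dd$ takes any weighting of a training set from $\dd$ and returns an $h\in\h$ with weighted error at most $1/2-\gamma$. It may use fresh random bits in each call. A learner that works from i.i.d.\ samples and succeeds only with constant probability is brought into this form by resampling until it succeeds. A \emph{weak-to-strong learner} uses a weak learner and $m(\eps,\delta)$ samples to reach error $\eps$ with probability $1-\delta$. Schapire~\cite{Sch90} gave the first one.

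\paragraph{Sample Complexity.}
Larsen and Ritzert~\cite{LR22} showed that, in the worst case over classes of VC-dimension $d=\Omega(\ln(1/\gamma))$, the optimal number of samples is
\begin{equation}\label{eq:opt}
m(\eps,\delta)=\Theta\left(\frac{d}{\gamma^2\eps}+\frac{\ln(1/\delta)}{\eps}\right).
\end{equation}
AdaBoost misses this by a logarithmic factor~\cite{HLR23,Hog26}. H\o gsgaard, Larsen and Mathiasen~\cite{HLM24} found a very simple repair: the majority of five AdaBoost classifiers, trained on disjoint pieces of the data, has expected error $O(d/(\gamma^2m))$. They conjectured that three pieces are enough, and H\o gsgaard and Larsen~\cite{HL25} confirmed this. Neither result gives the dependence on $\delta$ in~\eqref{eq:opt}.

For a given class, $d/\gamma^2$ can be far too pessimistic. The \emph{$\gamma$-VC dimension} $\VC_\gamma(\h)$ of Alon et al.~\cite{AGHM21} is the largest number of points $x_i$ such that every labeling $(y_i)$ has an $f\in\Delta(\h)$ with $y_if(x_i)\ge\gamma$ for all $i$. Da Cunha, Larsen and Zou~\cite{CLZ26} proved that $\VC_\gamma(\h)=O(d/\gamma^2)$, and that this parameter determines the sample complexity of each class up to a constant rescaling of $\gamma$. For decision stumps on a fixed number of features, it is only of order $1/\gamma$~\cite{AGHM21}.

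\paragraph{Margin Bounds.}
All these guarantees rest on the weak learning assumption, under which every training example can be given a large \emph{margin} $yf(x)$. On noisy data, some fraction $L$ of the examples will have margin at most $\theta$. Margin bounds~\cite{SFBL98} control the error in terms of $L$ and $\theta$, however $f$ was trained. They pay for this generality. For finite $\h$ and constant $\delta$, with $D=\theta^{-2}\ln|\h|$, the tight bound has the form~\cite{GKL20,LS25}
\begin{equation}\label{eq:single}
\er(\sign f)\le L+O\left(\sqrt{\frac{L\,D\ln(e/L)}{m}}+\frac{D\ln(m/D)}{m}\right).
\end{equation}
Nearly matching bounds for VC classes are given in~\cite{HL25}. The results of~\cite{HLM24,HL25} say that a small majority removes the second logarithm, in expectation, when $L=0$. We show that it removes both, with high probability, for every $L$.

\subsection{Our Contributions}
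We study Algorithm~\ref{alg:maj}, in which the three training procedures are arbitrary. They may be randomized and may differ from each other. We only require that they share no data, state or random bits, and that their outputs lie in a fixed class $\cF$ of real-valued functions. For Boosting, $\cF=\Delta(\h)$.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{Training set $S$ of size $m=3n$. Training procedures $\cA_1,\cA_2,\cA_3$ with outputs in $\cF$.}
Cut $S$ into consecutive pieces $S_1,S_2,S_3$ of size $n$.\;
\For{$i=1,2,3$}{$f_i\gets\cA_i(S_i)$.}
\Return{$g=\sign\big(\sign f_1+\sign f_2+\sign f_3\big)$}
\caption{\textsc{Majority-of-3}}\label{alg:maj}
\end{algorithm}

For $\theta\ge0$, our bound uses two quantities that can be computed from the training data:
\begin{align*}
L^\theta&=\frac1m\sum_{i=1}^3\big|\{(x,y)\in S_i: yf_i(x)\le\theta\}\big|,\\
M^\theta&=\frac1m\big|\{(x,y)\in S: yf_i(x)\le\theta\text{ for at least two }i\}\big|.
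\end{align*}
Thus $L^\theta$ is the average training margin error of the three runs, and $M^\theta$ is that of their majority.

Call a set of examples \emph{$\theta$-shattered} if, for each of its subsets, some $f\in\cF$ has margin at most $0$ on the subset and margin greater than $\theta$ on the remaining examples. Let $d_\theta$ be the largest size of such a set. For $\cF=\Delta(\h)$ and $0<\theta\le1$, we verify in Section~\ref{sec:formal} that
\begin{equation}\label{eq:dim}
d_\theta\le\VC_{\theta/2}(\h)=O(d/\theta^2).
\end{equation}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for every distribution $\dd$ over $\cX\times\{-1,1\}$, every class $\cF$, all procedures $\cA_1,\cA_2,\cA_3$ and every $0<\delta<1$. With probability at least $1-\delta$, the output of \textsc{Majority-of-3} on $S\sim\dd^m$ satisfies, simultaneously for all $\theta\ge0$ with $d_\theta<\infty$,
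\[
\er(g)\le\min\left\{M^\theta,\tfrac32L^\theta\right\}
+C\left(\sqrt{L^\theta\cdot\frac{d_\theta+\ln(e/\delta)}{m}}+\frac{d_\theta+\ln(e/\delta)}{m}\right).
\]
\end{theorem}

Applied to AdaBoost, this strengthens the main theorem of~\cite{HLM24} as follows.

\begin{corollary}\label{cor:ada}
Let each $\cA_i$ be $T$ rounds of AdaBoost with a $\gamma$-weak learner for $\dd$. For every $0<\delta<1$, with probability at least $1-\delta$,
\[
\er(g)\le2e^{-\gamma^2T}+O\left(\frac{\VC_{\gamma/4}(\h)+\ln(e/\delta)}{m}\right)
\le2e^{-\gamma^2T}+O\left(\frac{d}{\gamma^2m}+\frac{\ln(1/\delta)}{m}\right).
\]
\end{corollary}

So \textsc{Majority-of-3} attains~\eqref{eq:opt} with $3\lceil\gamma^{-2}\ln(4/\eps)\rceil$ calls. This is the order that Freund~\cite{Fre95} showed to be necessary for general weak learners. The algorithm needs to know neither $\delta$ nor $\h$. Taking $T\ge\gamma^{-2}\ln m$ and integrating over $\delta$ recovers the bound in expectation. The five-piece algorithm of~\cite{HLM24} has the same guarantee up to constants, since it errs only where the majority of one of its ten triples errs.

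Theorem~\ref{thm:main} also gives a guarantee on noisy data relative to the best function in the class.

\begin{corollary}\label{cor:agn}
Fix $\theta\ge0$ and let each $\cA_i$ minimize, over $\cF$, the number of examples in $S_i$ with margin at most $\theta$. Put $\tau=\inf_{f\in\cF}\p_{\dd}[yf(x)\le\theta]$ and $r=(d_\theta+\ln(e/\delta))/m$. With probability at least $1-\delta$,
\[
\er(g)\le\tfrac32\tau+O\left(\sqrt{\tau r}+r\right).
\]
\end{corollary}

\paragraph{Tightness.}
The last term in Theorem~\ref{thm:main} is necessary by~\eqref{eq:opt}. Section~\ref{sec:tight} shows that the square root term and the factor $3/2$ are necessary too, and that two pieces do not suffice. We have not optimized $C$, and our proof gives a large value.

\section{Previous Optimal Weak-to-Strong Learners}\label{sec:others}
Table~\ref{tab} compares Corollary~\ref{cor:ada} with earlier results. Each algorithm in it takes a majority over runs of AdaBoost. Larsen and Ritzert choose the training sets by Hanneke's recursive scheme~\cite{Han16}, and Larsen~\cite{Lar23} chooses them by Bagging. The earlier analyses all run AdaBoost until no training example has a small margin.

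\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
&Runs&Rounds per run&Dimension&Guarantee\\
\midrule
Recursive subsampling~\cite{LR22}&$m^{\log_43}$&$O(\gamma^{-2}\ln m)$&$d/\gamma^2$&high probability\\
Bagging~\cite{Lar23}&$O(\ln(m/\delta))$&$O(\gamma^{-2}\ln m)$&$d/\gamma^2$&high probability\\
Bagging~\cite{CLZ26}&$O(\ln(m/\delta))$&$O(\gamma^{-2}\ln m)$&$\VC_{\Omega(\gamma)}(\h)$&high probability\\
Disjoint pieces~\cite{HLM24}&$5$&$O(\gamma^{-2}\ln m)$&$d/\gamma^2$&expectation\\
Disjoint pieces~\cite{HL25}&$3$&$O(\gamma^{-2}\ln m)$&$d/\gamma^2$&expectation\\
Corollary~\ref{cor:ada}&$3$&$O(\gamma^{-2}\ln(1/\eps))$&$\VC_{\gamma/4}(\h)$&high probability\\
\bottomrule
\end{tabular}
\caption{Weak-to-strong learners with optimal sample complexity.}\label{tab}
\end{table}

The analysis of disjoint pieces originates in realizable PAC learning. There, Aden-Ali et al.~\cite{AHLZ24} proved that the majority of three consistent classifiers is optimal in expectation, and Rawal and Zhivotovskiy~\cite{RZ26} recently proved that it is optimal with high probability. The latter is the work closest to ours. Their theorem is the case of Theorem~\ref{thm:main} where $\cF$ is binary, $\theta=0$ and $L^0=0$; here $d_0$ is the VC-dimension. It is natural to insert H\o gsgaard's margin bound~\cite{Hog26} into their moment recursion, and we regard the case $L^\theta=0$ of Theorem~\ref{thm:main} as a combination of the ideas in those two papers. That recursion bounds the overlap of two error sets up to a constant factor. For $L^\theta>0$, Theorem~\ref{thm:main} must control the \emph{difference} between true and training error, which can be much smaller than either, and we use a different argument.

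For binary $\cF$ and $\theta=0$, Corollary~\ref{cor:agn} concerns three empirical risk minimizers. Asilis, H\o gsgaard and Velegkas~\cite{AHV25} obtained the same form of bound, with $2.1$ in place of $3/2$, from a more elaborate combination of minimizers. An optimal agnostic learner was given by Mathiasen, Qian and Zhivotovskiy~\cite{MQZ26}, and we do not improve on its rate. These works design a particular learner, whereas Theorem~\ref{thm:main} applies to whatever procedure one chooses to run.

\section{Analysis of \textsc{Majority-of-3}}\label{sec:analysis}
We begin with an informal outline. Measure sets of examples by $\mu=n\dd$, the expected number of hits by one piece. Let $V=d_\theta+\ln(e/\delta)$, let $A_i$ be the set on which $f_i$ errs, and suppose that each run has about $k\ge V$ training examples with small margin. We want the true and training errors of the majority to differ by $O(\sqrt{kV})$ on this scale.

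The majority errs only inside $A_2\cup A_3$, and this set is independent of $S_1$. Uniform convergence within it shows that $S_1$ underestimates the error by $O(\sqrt{V\mu(A_2\cup A_3)})$. This would suffice if $\mu(A_i)=O(k)$. However, a single run may have $\mu(A_i)\approx k+V\ln(n/V)$.

We therefore look for a fixed region $R$, of measure $V\cdot\mathrm{poly}(k/V)$, that contains all but $O(V)$ of the majority's errors. Within $R$, the logarithm drops to $\ln(k/V)$, so $\mu(A_i\cap R)=O(k)$. For a bound in expectation, one can follow~\cite{AHLZ24,HLM24} and sort the examples by the probability that one run errs on them. The region consists of those where this probability exceeds $\mathrm{poly}(V/k)$. Elsewhere, two independent runs seldom err together.

This region says little about what happens on an event of probability $e^{-V}$. Our main step is to choose the region \emph{after} the bad event. Conditioning on that event destroys the independence of the runs, but we show that it has a large sub-event on which they are nearly independent again. We then carry out the argument in expectation on the sub-event, and find an outcome in it that is not bad.

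\subsection{Formal Analysis}\label{sec:formal}
\paragraph{Preliminaries.}
Let $\cZ=\cX\times\{-1,1\}$ and $\mu=n\dd$, and set $\sign(0)=1$. We count $|S\cap U|$ with multiplicity, and assume as usual that all sets that occur are measurable. Constants in $O(\cdot)$ are universal. For a fixed $\theta\ge0$, write
\[
A_f=\{(x,y):yf(x)\le0\}\ \subseteq\ B_f=\{(x,y):yf(x)\le\theta\}.
\]
Put $A_i=A_{f_i}$, $B_i=B_{f_i}$, $k_i=|S_i\cap B_i|$ and $k_*=\max_ik_i$. Let $A_*$ be the set of examples in at least two of the $A_i$, and define $B_*$ likewise. Then
\begin{equation}\label{eq:dict}
\er(g)\le\frac{\mu(A_*)}{n},\qquad M^\theta=\frac{|S\cap B_*|}{3n},\qquad L^\theta=\frac{k_1+k_2+k_3}{3n}.
\end{equation}
\emph{Run $i$} consists of $S_i$ and the random bits of $\cA_i$. The three runs are independent. A \emph{rectangle} is an event $W_1\cap W_2\cap W_3$ in which $W_i$ depends only on run $i$.

We use two classical facts about a set $Q\subseteq\{-1,1\}^N$ of VC-dimension at most $V$. By the Sauer--Shelah lemma,
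\begin{equation}\label{eq:sauer}
|Q|\le\sum_{j\le V}\binom Nj\le\lambda^{-V}(1+\lambda)^N\qquad\text{for all }0<\lambda\le1.
\end{equation}
By the one-inclusion lemma~\cite{HLW94}, at most $V|Q|$ edges of the cube have both ends in $Q$.

To see~\eqref{eq:dim}, let $(x_j,y_j)_j$ be $\theta$-shattered by $\Delta(\h)$. For a sign vector $s$, pick $f_s$ with margin above $\theta$ where $s_j=1$ and at most $0$ elsewhere. Then $f=(f_s-f_{-s})/2\in\Delta(\h)$ has $s_jy_jf(x_j)>\theta/2$ for all $j$. Hence $d_\theta\le\VC_{\theta/2}(\h)$. The remaining bound is the one quoted above from~\cite{CLZ26}.

\paragraph{Analysis.}
Theorem~\ref{thm:main} follows from a statement about a single margin.

\begin{proposition}\label{prop:fixed}
There is a universal constant $C_0$ such that, for each $\theta\ge0$ and $V\ge\max\{1,d_\theta\}$, with probability at least $1-e^{-V}$,
\begin{equation}\label{eq:fixed}
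\mu(A_*)\le\min\left\{\frac{|S\cap B_*|}{3},\frac{k_1+k_2+k_3}{2}\right\}+C_0\left(\sqrt{k_*V}+V\right).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For an integer $v\ge0$, consider the set $\{\theta\ge0:d_\theta\le v\}$. If it is nonempty, it has a least element $\theta_v$. Indeed, a finite $\theta$-shattered set stays shattered when $\theta$ is increased slightly, because only finitely many strict inequalities involve $\theta$. Apply Proposition~\ref{prop:fixed} to each $\theta_v$ with $V=v+\ln(e/\delta)$. The total failure probability is at most $\sum_{v\ge0}\delta e^{-v-1}\le\delta$.

Given $\theta$, take $v=d_\theta$. Then $\theta_v\le\theta$, so $L^{\theta_v}\le L^\theta$ and $M^{\theta_v}\le M^\theta$. Dividing~\eqref{eq:fixed} by $n$ and using~\eqref{eq:dict} gives the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ada}]
Let $\theta=\gamma/2$. If a weak hypothesis makes no training error, AdaBoost returns it and all margins are $1$. Otherwise, let $1/2-\gamma_t$ be the weighted error in round $t$, where $\gamma\le\gamma_t<1/2$. By~\cite[Theorem~5]{SFBL98}, the fraction of training examples with margin at most $\theta$ is at most $\prod_{t\le T}\sqrt{(1+2\gamma_t)^{1+\theta}(1-2\gamma_t)^{1-\theta}}$. The logarithm of the $t$-th factor is
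\[
\int_0^{2\gamma_t}\frac{\theta-s}{1-s^2}\,ds\le\int_0^{2\gamma_t}\frac{\theta-s}{1-\theta^2}\,ds=\frac{2\gamma_t(\theta-\gamma_t)}{1-\theta^2}\le-\gamma^2.
\]
So $L^\theta\le e^{-\gamma^2T}$. Now use Theorem~\ref{thm:main}, the bound~\eqref{eq:dim}, and $C\sqrt{Lr}\le L/2+C^2r/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:agn}]
Fix $f\in\cF$ with $\dd(B_f)\le\tau+1/m$. By minimality, $L^\theta\le|S\cap B_f|/m$. By Bernstein's inequality, this is at most $\tau+O(\sqrt{\tau r}+r)$ with probability at least $1-\delta/2$. Insert this into Theorem~\ref{thm:main}, applied with $\delta/2$.
\end{proof}

From now on, fix $\theta\ge0$ and $V\ge\max\{1,d_\theta\}$, and let $\TT=\{1,2,4,\dots\}$. Proposition~\ref{prop:fixed} rests on three lemmas, which we state here and prove afterwards. The first provides the regions from the outline, one for each scale of the training margin error.

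\begin{lemma}\label{lem:region}
There is a universal constant $C_1$ with the following property. For every event $E$ with $\p[E]\ge e^{-V}$, there are an event $E'\subseteq E$ with $\p[E']\ge e^{-8V}$ and non-random sets $R_t\subseteq\cZ$, $t\in\TT$, such that
\[
\mu(R_t)\le C_1Vt^6\qquad\text{and}\qquad
\E\big[\mu(A_*\setminus R_t)\,1\{k_*\le tV\}\ \big|\ E'\big]\le\frac{C_1V}{t}.
\]
\end{lemma}

The second bounds the error of a single function within a region.

\begin{lemma}\label{lem:local}
Let $R\subseteq\cZ$, $k\ge0$, $u>0$ and $0<\lambda\le1$. For $S'\sim\dd^n$,
\[
\p\big[\exists f\in\cF:\ |S'\cap B_f|\le k,\ \mu(A_f\cap R)\ge u\big]
\le\exp\left(1+k+V\ln\frac1\lambda+\lambda\mu(R)-\frac u6\right).
\]
\end{lemma}

The third is uniform convergence within a fixed set.

\begin{lemma}\label{lem:dev}
There is a universal constant $C_2$ such that, for all $U'\subseteq U\subseteq\cZ$, with probability at least $1-2e^{-12V}$ over $S'\sim\dd^n$, every $f\in\cF$ satisfies
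\[
\mu\big(U'\cup(A_f\cap U)\big)\le\big|S'\cap\big(U'\cup(B_f\cap U)\big)\big|+C_2\sqrt{V\mu(U)}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Let $E$ be the event that~\eqref{eq:fixed} fails, and suppose that $\p[E]\ge e^{-V}$. Take $E'$ and $(R_t)$ from Lemma~\ref{lem:region}. For $\{i,j,l\}=\{1,2,3\}$, let $s_i$ be the least $s\in\TT$ with $\max\{k_j,k_l\}\le sV$, and put
\[
U_i=(A_j\cup A_l)\cap R_{s_i^2},\qquad U_i'=A_j\cap A_l\cap R_{s_i^2}.
\]
These sets depend only on runs $j$ and $l$. Let $C_3=6(C_1+25)$. We claim that, conditioned on $E'$, each of the following statements fails with probability at most $1/4$.
\begin{enumerate}
\item[(a)] For all $t\in\TT$ with $k_*\le tV$, we have $\mu(A_*\setminus R_t)\le8C_1V$.
\item[(b)] For all $i$ and all $s\in\TT$ with $k_i\le sV$, we have $\mu(A_i\cap R_{s^2})\le C_3sV$.
\item[(c)] For all $i$, the conclusion of Lemma~\ref{lem:dev} holds for $S'=S_i$ and $U=U_i$, both with $U'=U_i'$ and with $U'=\emptyset$.
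\end{enumerate}
For (a), the conditional expectations in Lemma~\ref{lem:region} sum over $t$ to at most $2C_1V$, and Markov's inequality applies. For (b), use Lemma~\ref{lem:local} with $R=R_{s^2}$, $k=sV$, $u=C_3sV$ and $\lambda=s^{-12}$. For given $i$ and $s$, the unconditional failure probability is at most
\[
\exp\big(1+sV+12V\ln s+C_1V-(C_1+25)sV\big)\le e^{-11sV}\le e^{-8V-3s}.
\]
Conditioning on $E'$ multiplies probabilities by at most $e^{8V}$, and $3\sum_{s\ge1}e^{-3s}<1/4$. For (c), $S_i$ is independent of $(U_i,U_i')$ before conditioning. The six applications of Lemma~\ref{lem:dev} thus fail with total probability at most $12e^{-12V}$, and $12e^{-4V}<1/4$. This proves the claim.

Fix an outcome in $E'$ for which (a), (b) and (c) hold. Let $t$ be the least element of $\TT$ with $k_*\le tV$. Then $s_i\le t$ for all $i$. Also $tV\le2k_*+V$, so $\sqrt t\,V\le\sqrt{2k_*V}+V$. There are two cases.

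Suppose first that $s_i^2<t$ for some $i$. Let $s$ be the least element of $\TT$ with $s^2\ge t$, so that $s_i\le s\le\sqrt{2t}$. We have $k_*\le s^2V$ and $k_j,k_l\le sV$. As $A_*\subseteq A_j\cup A_l$, statements (a) and (b) give
\[
\mu(A_*)\le\mu(A_*\setminus R_{s^2})+\mu(A_j\cap R_{s^2})+\mu(A_l\cap R_{s^2})\le8C_1V+2C_3sV=O(\sqrt t\,V).
\]

Suppose next that $s_i^2\ge t$ for all $i$. Then (a) gives $\mu(A_*\setminus R_{s_i^2})\le8C_1V$, and (b) gives $\mu(U_i)\le2C_3s_iV\le2C_3tV$. Moreover,
\[
A_*\cap R_{s_i^2}=U_i'\cup(A_i\cap U_i),\qquad U_i'\cup(B_i\cap U_i)\subseteq B_*,\qquad A_*\cap A_i\cap R_{s_i^2}=A_i\cap U_i.
\]
Using (c) with $f=f_i$, we obtain for each $i$ that
\[
\mu(A_*)\le|S_i\cap B_*|+O(\sqrt t\,V)\qquad\text{and}\qquad\mu(A_*\cap A_i)\le k_i+O(\sqrt t\,V).
\]
Average the first inequality over $i$. Sum the second over $i$, and use $2\mu(A_*)\le\sum_i\mu(A_*\cap A_i)$. This bounds $\mu(A_*)$ by each term of the minimum in~\eqref{eq:fixed}, up to $O(\sqrt t\,V)$.

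In both cases, the hidden constant depends only on $C_1$ and $C_2$. If $C_0$ is large enough, the outcome therefore satisfies~\eqref{eq:fixed}. This contradicts $E'\subseteq E$.
\end{proof}

We turn to Lemma~\ref{lem:region}. The event $E'$ comes from the next lemma. Its proof passes to a restriction of nearly maximal normalized density, a device familiar from work on spread set families~\cite{ALWZ21}.

\begin{lemma}\label{lem:rect}
If $\p[E]\ge e^{-V}$, there is a rectangle $W$ such that $\p[E\cap W]\ge e^{-8V}$ and
\[
\p[W'\mid E\cap W]\le2\,\p[W'\mid W]^{7/8}\qquad\text{for every rectangle }W'.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:region}]
Take $W=W_1\cap W_2\cap W_3$ from Lemma~\ref{lem:rect} and put $E'=E\cap W$. Each $W_i$ has probability at least $e^{-8V}$. Fix $t\in\TT$ and define, for $z\in\cZ$,
\[
p_i(z)=\p[z\in A_i,\ k_i\le tV\mid W_i],\qquad p(z)=\max_ip_i(z),\qquad R_t=\{z:p(z)>t^{-4}\}.
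\]
We first bound the level sets of $p_i$, in the manner of~\cite{AHLZ24,RZ26}. Let $0<\alpha\le1$ and $R=\{p_i>\alpha\}$, and assume $\mu(R)>0$. The variable $1\{k_i\le tV\}\,\mu(A_i\cap R)/\mu(R)$ lies in $[0,1]$ and has mean at least $\alpha$ given $W_i$. It is thus at least $\alpha/2$ with conditional probability at least $\alpha/2$. Lemma~\ref{lem:local}, with $k=tV$, $u=\alpha\mu(R)/2$ and $\lambda=\alpha/24$, now gives
\[
\frac\alpha2\,e^{-8V}\le\exp\left(1+tV+V\ln\frac{24}\alpha-\frac{\alpha\mu(R)}{24}\right).
\]
Since $t,V\ge1$, it follows that $\alpha\mu(R)/24\le tV(14+2\ln(1/\alpha))\le14\,tV\alpha^{-1/4}$. Summing over $i$,
\begin{equation}\label{eq:level}
\mu(\{p>\alpha\})\le1008\,tV\alpha^{-5/4}\qquad\text{for all }0<\alpha\le1.
\end{equation}
In particular, $\mu(R_t)\le1008\,Vt^6$.

For fixed $z$ and $i\ne j$, the event $\{z\in A_i,\ k_i\le tV\}\cap\{z\in A_j,\ k_j\le tV\}$ is a rectangle. The runs stay independent given $W$, so its probability given $W$ is $p_i(z)p_j(z)$. By Lemma~\ref{lem:rect}, its probability given $E'$ is at most $2p(z)^{7/4}$. Summing over the three pairs, and using Tonelli's theorem and~\eqref{eq:level},
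\begin{align*}
\E\big[\mu(A_*\setminus R_t)\,1\{k_*\le tV\}\ \big|\ E'\big]
&\le6\int_{\{p\le t^{-4}\}}p^{7/4}\,d\mu
\le6\int_0^{t^{-4}}\tfrac74\,\alpha^{3/4}\mu(\{p>\alpha\})\,d\alpha\\
&=O(tV)\int_0^{t^{-4}}\alpha^{-1/2}\,d\alpha=O(V/t).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rect}]
For a rectangle $W$ of positive probability, let $\phi(W)=\p[E\cap W]/\p[W]^{7/8}$. Then $\phi(W)\le\p[E\cap W]^{1/8}\le1$, and the whole space has value $\p[E]$. We may therefore choose $W$ with $\phi(W)\ge\max\{\p[E],\frac12\sup\phi\}$. It satisfies $\p[E\cap W]\ge\phi(W)^8\ge e^{-8V}$. For a rectangle $W'$, either $\p[W\cap W']=0$ and the claim is trivial, or $\phi(W\cap W')\le2\phi(W)$, which rearranges to the claim.
\end{proof}

Next is Lemma~\ref{lem:local}. We remove the examples of small margin by random deletion. We then use H\o gsgaard's idea~\cite{Hog26} of a small ghost sample that lies entirely in the error set.

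\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\beta$ be the probability to be bounded. The claim is trivial unless $6\le u\le n$, so assume this and put $q=\lfloor u/6\rfloor$. Extend $S'$ by $q$ more independent examples. Replace every example outside $R$ by a dummy symbol that belongs to no $B_f$. Do the same to each example in $R$ independently with probability $1/2$. This gives an i.i.d.\ sequence $z_1,\dots,z_{n+q}$.

Let $\cI$ be the family of $q$-element index sets $I$ for which some $f\in\cF$ has $z_j\in A_f$ for all $j\in I$ and $z_j\notin B_f$ for all $j\notin I$. Suppose that $S'$ has a function $f$ as in the lemma. With probability at least $2^{-k}$, all examples of $S'\cap B_f$ are replaced. Independently, each of the last $q$ entries lies in $A_f$ with probability at least $u/(2n)$. By exchangeability,
\[
\beta\,2^{-k}\left(\frac{u}{2n}\right)^q\le\p\big[\{n+1,\dots,n+q\}\in\cI\big]=\frac{\E|\cI|}{\binom{n+q}{q}}\le\left(\frac qn\right)^q\E|\cI|.
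\]
So $\beta\le2^k3^{-q}\,\E|\cI|\le e^{1+k-u/6}\,\E|\cI|$.

The members of $\cI$ contain only indices of non-dummy entries. The number $N$ of these is binomial with parameters $n+q\le2n$ and $\dd(R)/2$. An index set shattered by $\cI$ yields a $\theta$-shattered set of examples of the same size, so $\cI$ has VC-dimension at most $V$. By~\eqref{eq:sauer},
\[
\E|\cI|\le\lambda^{-V}\E(1+\lambda)^N=\lambda^{-V}\big(1+\lambda\dd(R)/2\big)^{n+q}\le\lambda^{-V}e^{\lambda\mu(R)}.\qedhere
\]
\end{proof}

It remains to prove Lemma~\ref{lem:dev}. For $\cF=\Delta(\h)$ and $V\ge d/\theta^2$, the usual Rademacher bound would do. To work with $d_\theta$, we need its analogue for partial concept classes~\cite{AHHM21}. We use this only as a tool and include a direct proof; see~\cite{AHMW26} for recent related work on uniform convergence. A class $\cG\subseteq\{-1,1,\star\}^N$ \emph{shatters} a set $J$ of coordinates if its restriction to $J$ contains $\{-1,1\}^J$.

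\begin{lemma}\label{lem:agree}
Let $V\ge1$, and let $\cG\subseteq\{-1,1,\star\}^N$ be nonempty and shatter no set of more than $V$ coordinates. For uniform $\sigma\in\{-1,1\}^N$,
\[
\E\max_{w\in\cG}|\{i:w_i=\sigma_i\}|\le N/2+O(\sqrt{VN}).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Assume $\mu(U)>0$ and let $P$ be $\dd$ conditioned on $U$. Write $\tilde A_f=U'\cup(A_f\cap U)$ and $\tilde B_f=U'\cup(B_f\cap U)$. For $N\ge1$ independent examples from $P$, let
\[
\Psi_N=\sup_{f\in\cF}\sum_{i=1}^N\big(P(\tilde A_f)-1\{z_i\in\tilde B_f\}\big).
\]
Adding, deleting or replacing an example changes this quantity by at most $1$.

To bound $\E\Psi_N$, draw $2N$ examples from $P$ and give them independent uniform signs $\sigma_i$. Let $N_+$ and $N_-$ count the two signs, so that $\E|N_\pm-N|\le\sqrt N$. Comparing $\Psi_N$ with its value on the negative examples, and then replacing $N_-P(\tilde A_f)$ by $N_+P(\tilde A_f)$, gives
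\begin{align*}
\E\Psi_N&\le\E\sup_f\Big(N_+P(\tilde A_f)-\sum_{i:\sigma_i=-1}1\{z_i\in\tilde B_f\}\Big)+3\sqrt N\\
&\le\E\sup_f\Big(\sum_{i:\sigma_i=1}1\{z_i\in\tilde A_f\}+\sum_{i:\sigma_i=-1}1\{z_i\notin\tilde B_f\}\Big)-N+3\sqrt N.
\end{align*}
The second step is Jensen's inequality for the positive examples. Associate with $f$ the vector $w$ that has $w_i=1$ if $z_i\in\tilde A_f$, $w_i=-1$ if $z_i\notin\tilde B_f$, and $w_i=\star$ otherwise. A set shattered by these vectors consists of examples in $U\setminus U'$ and is $\theta$-shattered. Lemma~\ref{lem:agree} on $2N$ coordinates thus yields $\E\Psi_N=O(\sqrt{VN})$. By McDiarmid's inequality, $\Psi_N\le\E\Psi_N+\sqrt{6VN}$ with probability at least $1-e^{-12V}$.

Now let $N=|S'\cap U|$ and $N'=\min\{N,\mu(U)\}$. By a Chernoff bound, $\mu(U)-N'\le\sqrt{24V\mu(U)}$ with probability at least $1-e^{-12V}$. If $N=0$, this already proves the claim. Otherwise, given $N$, the examples in $S'\cap U$ are i.i.d.\ from $P$. When both bounds hold, every $f$ satisfies
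\[
\mu(\tilde A_f)\le N'P(\tilde A_f)+\sqrt{24V\mu(U)}\le|S'\cap\tilde B_f|+\frac{N'}{N}\,O(\sqrt{VN})+\sqrt{24V\mu(U)}.
\]
As $N'/\sqrt N\le\sqrt{\mu(U)}$, the lemma follows.
\end{proof}

Finally we prove Lemma~\ref{lem:agree}. We reveal a growing random part of the agreement set and chain the resulting conditional means. The weighted use of the one-inclusion lemma is as in Haussler's packing argument~\cite{Hau95}.

\begin{proof}[Proof of Lemma~\ref{lem:agree}]
For each $\sigma$, fix a largest agreement set $I=\{i:w_i=\sigma_i\}$, and let $\rho=\E|I|/N$. We may assume that $N\ge4V$ and $\rho\ge1/2$. Put $\zeta_i=\sigma_i$ for $i\in I$ and $\zeta_i=-\sigma_i$ otherwise. Let $\xi_1,\dots,\xi_N$ be uniform on $[0,1]$, independent of each other and of $\sigma$. For $V/N\le\eta\le\sqrt{V/N}$, define
\begin{gather*}
J_\eta=\{i\in I:\xi_i\le\eta\},\qquad Y_\eta=(J_\eta,\sigma|_{J_\eta}),\qquad a_\eta=\E[\sigma\mid Y_\eta],\qquad b_\eta=\E[\zeta\mid Y_\eta],\\
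\Gamma_\eta=\E\langle a_\eta,b_\eta\rangle,\qquad\Lambda_\eta=\E\|\zeta-b_\eta\|_2^2=N-\E\|b_\eta\|_2^2,\qquad\ell_\eta=\ln(e\eta N/V).
\end{gather*}
In this range, $\ell_\eta\ge1$ and $V\ell_\eta\le\eta N\le\sqrt{VN}\le V/\eta$. We drop the subscript while $\eta$ is fixed.

\emph{The hidden coordinates are nearly unbiased.} Let $H$ denote entropy and $H_2$ the binary entropy function, both in nats. We have $H(Y\mid\sigma)=\rho NH_2(\eta)$. By subadditivity and concavity, $H(J)\le NH_2(\rho\eta)$. Given $J$, the vector $\sigma|_J$ is a $\star$-free restriction of a member of $\cG$, and these form a set of VC-dimension at most $V$. So~\eqref{eq:sauer} with $\lambda=V/(\eta N)$ gives $H(Y\mid J)\le V\ln(1/\lambda)+\lambda\E|J|\le V\ell$. The inequalities $x(1-x)\le-(1-x)\ln(1-x)\le x$ and $\rho\ge1/2$ imply
\[
H_2(\rho\eta)-\rho H_2(\eta)\le\rho\eta\ln(1/\rho)+\rho\eta^2\le\rho\eta\ln2+\eta^2.
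\]
Therefore
\[
H(\sigma\mid Y)=H(\sigma)+H(Y\mid\sigma)-H(Y)\ge(N-\rho\eta N)\ln2-\eta^2N-V\ell.
\]
On the other hand, a sign with mean $a_i$ has entropy at most $\ln2-a_i^2/2$. Hence $H(\sigma\mid Y)\le(N-\rho\eta N)\ln2-\frac12\E\sum_{i\notin J}a_i^2$. As $\eta^2N\le V$, we conclude that
\begin{equation}\label{eq:hidden}
\E\sum_{i\notin J}a_i^2\le4V\ell.
\end{equation}
Treating the coordinates in $J$ separately, and using Cauchy--Schwarz for the second bound, we get
\begin{equation}\label{eq:crude}
\E\|a\|_2^2\le\eta N+4V\ell\le5V/\eta,\qquad\Gamma\le\eta N+\sqrt{4V\ell N}\le3\sqrt{VN\ell}.
\end{equation}

\emph{The signs on $I$ are predictable.} For $s\in\{-1,1\}$, let $q_{i,s}=\p[i\in I,\sigma_i=s\mid Y]$. Let $\pi$ be the distribution of $Y$. If $y$ does not reveal coordinate $i$, and $y^{i,s}$ is $y$ with the value $s$ added at $i$, then
\[
\p[Y=y,\ i\in I,\ \sigma_i=s]=\frac{1-\eta}{\eta}\,\pi(y^{i,s}),
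\]
because the two events differ only in whether $\xi_i\le\eta$. If $i\in J$, then $\min_sq_{i,s}=0$. It follows that
\[
\E\sum_i\min_sq_{i,s}\le\frac1\eta\sum_{K\subseteq\{1,\dots,N\}}\ \sum_{\{w,w'\}}\min\{\pi(K,w),\pi(K,w')\},
\]
where $\{w,w'\}$ ranges over the edges of the cube $\{-1,1\}^K$. Apply the one-inclusion lemma to the sets $\{w:\pi(K,w)>x\}$ and integrate over $x>0$. This bounds the inner sum by $V\sum_w\pi(K,w)$, and so the whole expression by $V/\eta$.

Since $\sigma_i+\zeta_i=2\sigma_i1\{i\in I\}$, we have $|a_i+b_i|=2(q_{i,1}+q_{i,-1})-4\min_sq_{i,s}$. Thus $\E\|a+b\|_1\ge2\rho N-4V/\eta$. Using $2|x|\le1+x^2$ in each coordinate,
\[
4\rho N-8V/\eta\le N+\E\|a\|_2^2+2\Gamma+(N-\Lambda).
\]
Together with~\eqref{eq:crude}, this gives
\begin{equation}\label{eq:key}
(4\rho-2)N+\Lambda_\eta\le13V/\eta+2\Gamma_\eta.
\end{equation}
Both terms on the left are nonnegative. In particular,~\eqref{eq:crude} implies $\Lambda_\eta\le19\,\ell_\eta V/\eta$.

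\emph{Chaining.} Let $\eta_j=2^jV/N$ for $j=0,\dots,j_*$, where $j_*$ is the largest index with $\eta_{j_*}\le\sqrt{V/N}$. We now write $j$ for the subscript $\eta_j$, and note that $\ell_j\le j+1$. One obtains $Y_j$ from $Y_{j+1}$ by keeping each revealed coordinate independently with probability $1/2$. So $Y_j$ and $\sigma$ are independent given $Y_{j+1}$, and $a_{j+1},b_{j+1}$ are also the conditional means of $\sigma,\zeta$ given $(Y_j,Y_{j+1})$. It follows that $\E\langle a_{j+1},b_j\rangle=\E\langle\sigma,b_j\rangle=\Gamma_j$ and $\E\|b_{j+1}-b_j\|_2^2\le\Lambda_j$. Splitting off the coordinates in $J_{j+1}$ and using~\eqref{eq:hidden},
\begin{align*}
\Gamma_{j+1}-\Gamma_j=\E\langle a_{j+1},b_{j+1}-b_j\rangle
&\le2\eta_{j+1}N+\sqrt{4V\ell_{j+1}\Lambda_j}\\
&\le2\eta_{j+1}N+9(j+2)2^{-j/2}\sqrt{VN}.
\end{align*}
These bounds sum over $j<j_*$ to $O(\sqrt{VN})$, and $\Gamma_0\le3\sqrt{VN}$ by~\eqref{eq:crude}. Hence $\Gamma_{j_*}=O(\sqrt{VN})$. As $V/\eta_{j_*}\le2\sqrt{VN}$, inequality~\eqref{eq:key} at $\eta_{j_*}$ gives $(4\rho-2)N=O(\sqrt{VN})$, as required.
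\end{proof}

\section{Tightness}\label{sec:tight}
We close with four examples, all variations of standard constructions, that mark the limits of Theorem~\ref{thm:main}.

\paragraph{Two Pieces Do Not Suffice.}
Fix any rule $\Phi:\mathbb R^2\to\{-1,1\}$ and consider the classifier $\Phi(f_1(x),f_2(x))$ built from two pieces of size $n$. Let $x$ be uniform on $N=\lceil2n/\ln n\rceil$ points, all with label $c=-\Phi(1,-1)$. Let $\h$ consist of the functions that differ from a constant in at most one point, so $d\le3$. The weak learner returns the constant $c$, flipped at a uniformly random point outside its training set if there is one. This hypothesis has no training error, so AdaBoost returns it.

By the coupon collector bound, with probability $1-o(1)$ both pieces miss a point, and by symmetry the two flipped points then differ with probability $1-1/N$. At one of them $(f_1,f_2)=(1,-1)$, and the rule errs there. The error is thus $\Omega(\ln n/n)$, while Corollary~\ref{cor:ada} gives $O(1/n)$ for fixed $\gamma$ and $\delta$.

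\paragraph{The Square Root Term.}
Suppose that $\Delta(\h)$ realizes every labeling of $x_0,\dots,x_v$ with margin greater than $\theta$. One may take $v+1=\VC_{2\theta}(\h)$, which is $\Omega(d/\theta^2)$ for suitable classes when $d=\Omega(\ln(1/\theta))$~\cite{CLZ26}. For $v/n\le\tau\le1/2$, give mass $\tau/v$ to each of the $2v$ examples $(x_j,\pm1)$ with $j\ge1$, and the rest to $(x_0,1)$.

Let $X_{ij}$ be the sum of the labels at $x_j$ in $S_i$. Let $f_i$ be positive at $x_0$ and have the sign of $X_{ij}$ at $x_j$, with ties broken at random and all absolute values above $\theta$. Then $\er(g)=\tau$ and $\E L^\theta\le\tau$. The three votes at $x_j$ are independent uniform signs, so $\E[X_{ij}g(x_j)]=\E|X_{ij}|/2$. With $s=2\tau n/v\ge2$, we have $\E X_{ij}^2=s$ and $\E X_{ij}^4\le s+3s^2\le4s^2$. H\"older's inequality gives $\E|X_{ij}|\ge\sqrt s/2$. Hence
\[
\E\big[\er(g)-M^\theta\big]=\frac1{2m}\sum_{i=1}^3\sum_{j=1}^v\E[X_{ij}g(x_j)]=\Omega\left(\sqrt{\tau v/m}\right).
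\]

\paragraph{The Quantity Under the Root.}
One cannot replace $L^\theta$ by $M^\theta$ under the square root. In the first example, keep $f_1$ and take $f_2=c$, $f_3=-c$ and $\theta=0$. Then $g=f_1$. The flipped point is absent from $S_1$ and independent of $S_2$ and $S_3$. So with probability $1-o(1)$, we have $\er(g)=1/N$ and $M^0=(2/3+o(1))/N$. The gap is $\Omega(\ln n/n)$, whereas $\sqrt{M^0/m}=O(\sqrt{\ln n}/n)$.

\paragraph{The Factor $3/2$.}
Let $x$ be uniform on $\{1,2,3\}$ with label $1$, and let $f_i$ equal $1$ at $i$ and $-1$ elsewhere. Then $\er(g)=1$, while $L^0\to2/3$ as $m\to\infty$.

\end{document}
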